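# A Tower Lower Bound on the Width Needed for Dynamical Field Theory: An Example with Two Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical mean field theory (DMFT) describes gradient flow in feature learning networks as the width $N$ grows, with the training time and the number of examples $P$ held fixed. We show by example that the restriction on $P$ can hardly be relaxed. We construct one compactly supported $C^2$ activation and one bounded sequence of examples for a network with two hidden layers, Gaussian initialization and square loss, trained for unit time. For each $P=5,9,13,\dots$, a test prediction differs by a fixed constant, with high probability, between two widths that both exceed a tower of twos of height $P/4$. So does an entry of the first feature kernel. Hence no width-independent theory is uniformly accurate even when $P\le4\log^*N$. On the full infinite dataset, neither quantity has an infinite-width limit, even in distribution.

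The results hold when all weights are trained and each group of at most four examples has its own readout vector, as in a convolutional network with a dense readout. They also hold for a fully connected network with one frozen readout. The activation is designed for the purpose, and the constant is very small.

## 1 Introduction

An infinite-width theory is useful to the extent that finite networks resemble it. Bordelon and Pehlevan [1] derived such a theory for gradient flow in deep networks with twice differentiable activations. Its discrete-time version agrees with the limit of Yang and Hu [2]. The derivation holds the training time and $P$ fixed, and [1] points to $P\propto N$ and times of order $\log N$ as regimes where new behavior may appear.

How much earlier can the theory fail? With one hidden layer and a normalized loss, known fixed-time error bounds do not depend on $P$ at all [3]. We show that a second hidden layer can make the required width grow faster than every fixed iterate of the exponential.

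For a specially constructed $C^2$ activation, with either separate trained readouts or one frozen readout, we make three contributions.

1. We prove that reaching a fixed accuracy at time $1$ can require a width that is a tower of height proportional to $P$.
2. We give one bounded, countably supported data distribution for which a prediction and a kernel entry have no infinite-width limit.
3. We exhibit the mechanism. Backpropagated gradients concentrate on successively rarer sets of neurons. These neurons then carry information about the rarest set back to the output in bounded time.

### 1.1 Related Works

For fixed data, finite-width fluctuations around DMFT were computed in [4]. Quantitative limits for tensor programs with backward passes appear in [5]. Chaintron, Chizat and Maass [6] prove bounds uniform in the sample size for residual networks trained for a fixed number of steps. We study gradient flow, which admits arbitrarily short time scales.

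Long-time approximation with one hidden layer is studied in [7]. The closest lower bound we know is due to Wang and Yang [8]. They show that tracking such a network *for all times* to accuracy $\delta$ can require width exponential in a power of $1/\delta$. They also prescribe an activation on disjoint intervals to give groups of neurons different roles. In our example the time and the accuracy are both fixed, the lower bound is a tower, and convergence itself can fail.

Lorenz [9] proposed that ever faster small scales could carry a microscopic perturbation to large scales in bounded time. The idea of building a finite-time cascade from dynamical gates comes from Tao's averaged Navier–Stokes construction [10]. We use no results from these two papers.

## 2 Problem Setup and Definitions

For vectors in $\mathbb R^N$, write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$, $\|u\|_p^p=N^{-1}\sum_i|u_i|^p$ and $\|u\|=\|u\|_2$. Matrices carry the operator norm. The *mass* of a set of neurons is its cardinality divided by $N$.

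Inputs are scalars, and examples come in groups. Group 1 has one example, and each group $k\ge2$ has four. The dataset $\mathcal D_K$ consists of the first $K$ groups, so $P=4K-3$. The dataset $\mathcal D_\infty$ contains all groups. For an example $\mu$ in group $k$,

$$s_\mu=\phi(x_\mu w),\qquad h_\mu=Ws_\mu,\qquad f_\mu=\langle a^k,\phi(h_\mu)\rangle .$$

Initially $w$ and $a^k$ have independent $\mathcal N(0,1)$ entries, and $W$ has independent $\mathcal N(0,1/N)$ entries. The first feature kernel is $\Phi^1_{\mu\nu}=\langle s_\mu,s_\nu\rangle$.

The loss is $\mathcal L=\frac12\sum_\mu p_\mu(y_\mu-f_\mu)^2$. In group $k$ we take either $(p_\mu,y_\mu)=(1,k^{-2})$ or $(p_\mu,y_\mu)=(k^{-2},1)$. The first choice is the unweighted loss of [1]. The second is a population loss, up to a bounded rescaling of time.

Put $\Delta_\mu=p_\mu(y_\mu-f_\mu)$, $g_\mu=a^k\odot\phi'(h_\mu)$ and $z_\mu=W^\top g_\mu$. The gradient flow of [1] at $\gamma_0=1$ is

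$$\dot w=\sum_\mu\Delta_\mu x_\mu\phi'(x_\mu w)\odot z_\mu,\qquad \dot W=\frac1N\sum_\mu\Delta_\mu g_\mu s_\mu^\top,\qquad \dot a^k=\sum_{\mu\in\text{group }k}\Delta_\mu\phi(h_\mu).$$

We treat two settings together.

- **Trained readouts.** The $a^k$ are independent and all weights are trained. Since our activation has $\phi(0)=0$, this is the scalar-output convolutional network of [1] with $1\times1$ filters. An example in group $k$ is an image whose only nonzero pixel is the $k$th.
- **Frozen readout.** All $a^k$ equal one untrained Gaussian vector. This is a fully connected network with both hidden layers trained.

The flow exists uniquely for all time, almost surely. For $\mathcal D_\infty$, the rapid decay of our inputs makes the vector field locally Lipschitz in the square-summable parameter increments. The energy identity excludes blow-up.

## 3 Main Result

Let $\operatorname{tow}(1)=2$ and $\operatorname{tow}(K+1)=2^{\operatorname{tow}(K)}$. The iterated logarithm $\log^*$ is the inverse of this function.

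**Theorem 1.** There exist a compactly supported $\phi\in C^2(\mathbb R)$, a bounded sequence of training inputs, test inputs $x_*,x_\circ$, constants $\delta,\delta'>0$, and widths $N_K\ge\operatorname{tow}(K)$ with the following property. Take either readout setting, either loss, and any $K\ge2$. Train on $\mathcal D_K$ or $\mathcal D_\infty$ until time $1$, and evaluate $x_*$ with readout $a^1$.

1. At width $N_K$, with probability at least $0.99$, we have $f_*\ge100\delta$ and $\Phi^1_{\circ\circ}\ge100\delta'$.
2. At width $N_K^2$, with probability at least $0.99$, we have $|f_*|\le\delta$ and $\Phi^1_{\circ\circ}\le\delta'$. For $\mathcal D_K$, this holds at each width $N\ge N_K^2$.

**Corollary 2.** Let $F_K$ be any number, such as the DMFT prediction of $f_*$ for $\mathcal D_K$. At one of the widths $N_K,N_K^2$, we have $|f_*-F_K|\ge49\delta$ with probability at least $0.99$. Both widths satisfy $P\le4\log^*N$. For $\mathcal D_\infty$, neither $f_*$ nor $\Phi^1_{\circ\circ}$ converges in distribution as $N\to\infty$.

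*Proof.* The sets $[-\delta,\delta]$ and $[100\delta,\infty)$ are $99\delta$ apart. A limiting distribution would have to give each of these closed sets probability at least $0.99$. The same argument applies to the kernel. ∎

## 4 Constructing the Activation and the Data

Throughout, $c,C$ are positive absolute constants. We first choose a small absolute $q>0$, and then a sufficiently small $\varepsilon_1$. The notation $o(1)$ refers to $\varepsilon_1\to0$, uniformly in $k$, $K$ and the widths in Theorem 1. Set

$$\varepsilon_{k+1}=\exp(-\varepsilon_k^{-1/200}),\qquad D_k=\varepsilon_{k+1}^{10^8},\qquad N_K=\lceil\varepsilon_K^{-2}\rceil .$$

Every fixed power of $k$ or $1/\varepsilon_{k-1}$ is $\varepsilon_k^{-o(1)}$. The numbers $v_k=\varepsilon_k^{-1/400}$ satisfy $v_{k+1}\ge2^{v_k}$, so $N_K\ge\operatorname{tow}(K)$.

### 4.1 Blocks and Tracks

Choose disjoint intervals in $(1,2)$, called *blocks*, with block $k$ of length $20\varepsilon$, where $\varepsilon=\varepsilon_k$. Its *core* is the middle interval of length $12\varepsilon$. The core contains three *tracks* and an *inhibitor interval* of length $\varepsilon^3$. These lie at distance at least $\varepsilon$ from each other and from the ends of the core.

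The tracks are called *forward*, *relay* and *trigger*. From left to right, each consists of:

- a segment of length $\varepsilon$, its *reservoir*;
- a *gap* of length $D_k\varepsilon^{1/2}$;
- a segment of length $\varepsilon^2$.

The trigger track continues with a second such gap and a second segment of length $\varepsilon^2$. The *sites* of a track are its left endpoint and its gaps. Its *exit* is the interval of length $\varepsilon^2$ centered at its right endpoint.

We use four kinds of function. Smooth cutoffs take values in $[0,1]$, and a transition of width $\ell$ has $j$th derivative $O(\ell^{-j})$ for $j\le2$.

- For an interval $I$, the cutoff $b_I$ equals $1$ on $I$ and vanishes at distance $\varepsilon^4$ or more. Its two transition intervals are its *edges*.
- For a site $Z$, the cutoff $\chi_Z$ equals $1$ within distance $\varepsilon^2/10$ and vanishes beyond $\varepsilon^2/5$.
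- On each segment $[l,l']$, put $\omega_k(w)=v/\log(1/v)$ with $v=(w-l)(l'-w)/(l'-l)$. Put $\omega_k=0$ elsewhere.
- For $\rho$ supported in the core, $\mathcal I_k[\rho](w)$ is $\int_{-\infty}^w\rho$ times a cutoff of transition width $\varepsilon$ that equals $1$ within distance $\varepsilon$ of the core.

Then $\omega_k\in C^1$ and $|\omega_k'|\le1$. At distance $d$ from the nearest end of a segment,

$$c\,d/\log(1/d)\le\omega_k\le d/\log(1/d).\tag{1}$$

Finally, let $\Lambda_k$ be the sum of $b_I$ over the relay and trigger exits of block $k$.

### 4.2 Examples

Each input $x$ receives a *profile* $S$, and we arrange that $\phi(xw)=S(w)$ on $[1,3]$.

For $k\ge2$, write $\varepsilon=\varepsilon_k$ and $\eta=\varepsilon_{k-1}$. The profiles are

$$S_\mu=\alpha_\mu(U_\mu+V_\mu),\qquad \alpha_\mu=x_\mu^{5/2}.$$

The first example of group $k$ is the *pump*. It has $x_\mu=\varepsilon^{0.02}$, $V_\mu=\mathcal I_k[\omega_k]$, and $U_\mu=b_I$ for the forward exit $I$ of block $k-1$.

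The other three are *signal examples*, with $V_\mu=\beta_\mu\mathcal I_{k-1}[\rho_\mu]$:

| Example | $x_\mu$ | $U_\mu$, in block $k$ | $\rho_\mu$, in block $k-1$ |
|---|---|---|---|
| inhibitor | $\varepsilon^{100}$ | $b_{\text{inhibitor interval}}$ | $\eta^{-1/2}\varepsilon^{-1}(\chi_{Z_1}-\chi_{Z_2})$, for the trigger gaps $Z_1,Z_2$ |
| beacon | $\varepsilon^{10^4}$ | $b_{\text{core}}$ | sum of $\chi_Z$ over all sites except the relay gap |
| alarm | $\varepsilon^{10^6}$ | $\Lambda_k$ | $\chi_{\text{relay gap}}$ |

We define $\beta_\mu$ by $k^{-3}\alpha_\mu^2\beta_\mu\sqrt\varepsilon=D_{k-1}$. This gives $\|V_\mu\|_{C^2}\le\varepsilon^{100}$.

For group 1 and the test inputs, fix a nonzero smooth $\psi:\mathbb R\to[0,1]$ supported in $[2,3]$, and put $X=\varepsilon_1^{-100}$. Take $x_0=X$, $x_*=X^2$ and $x_\circ=X^3$, with

$$S_0=\psi+\varepsilon_1^{-1.5}\mathcal I_1[\omega_1],\qquad S_*=\psi+\varepsilon_1^{0.08}\Lambda_1,\qquad S_\circ=\Lambda_1 .$$

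### 4.3 One Activation for Both Layers

Order the examples of groups $k\ge2$ as above, and let $\mu^+$ follow $\mu$. Then $x_{\mu^+}\le x_\mu^{100}$. Choose a smooth $Q_\mu$ with $|Q_\mu''|\le C$, supported on $x_{\mu^+}^{1/2}\le|h|\le x_\mu^{3/2}$, such that

$$Q_\mu(h)=h^2/2\qquad\text{for }2x_{\mu^+}^{1/2}\le|h|\le x_\mu^{3/2}/2 .$$

Define

$$\phi(h)=\varepsilon_1^{1.1}\psi(h)+\sum_{\mu\in\{0,*,\circ\}}S_\mu(h/x_\mu)+\sum_{k\ge2}\ \sum_{\mu\in\text{group }k}\Big[S_\mu(h/x_\mu)+\tfrac1kQ_\mu(h)\Big].$$

The pieces have disjoint supports, which accumulate only at zero, and their $C^2$ norms tend to zero. Hence $\phi$ is $C^2$ with compact support, $\|\phi\|_{C^2}\le C$, and $\phi(0)=\phi'(0)=0$. Also

$$\sup|\phi'-\varepsilon_1^{1.1}\psi'|\le\varepsilon_1^{90}.\tag{2}$$

## 5 The Cascade

We first describe the mechanism informally. A large pump gradient moves a neuron quickly along a segment, but cannot move it across a gap. There, the sign of a tiny signal decides whether the neuron passes.

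On the forward track of block $k$, this signal comes from block $k+1$. The set of passing neurons therefore becomes correlated with the columns of $W$ belonging to block $k+1$. Backpropagation turns that correlation into a much larger pump gradient on block $k+1$. The effect comes from using the same matrix in both passes, which DMFT represents through its response functions.

A trigger track is blocked when the next inhibitor interval is well populated, because its two gaps receive large opposite signals. At width $N_K$, core $K$ is populated but its inhibitor interval is empty. The trigger in block $K-1$ then fires, and the relay tracks carry this event back to block 1.

For the precise statements, put

$$H=W(0)\psi(w(0)),\qquad v=a^1(0)\odot\psi'(H),\qquad r=W(0)^\top v,\qquad \lambda=\Lambda_1(w(1)).$$

Both propositions hold on the event of Lemma 5, which has probability $1-o(1)$.

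**Proposition 3.** At time $1$,

$$f_*=\varepsilon_1^{1.18}\langle r,\lambda\rangle+O(\varepsilon_1^{2.2}),\qquad \Phi^1_{\circ\circ}=\|\lambda\|^2+O(\varepsilon_1^{40}).$$

**Proposition 4.** At width $N_K$, both $\|\lambda\|^2$ and $\langle r,\lambda\rangle$ are at least $c\varepsilon_1$. At the widths in Theorem 1(2), $\|\lambda\|^2\le2\varepsilon_1^{1.01}$ and $|\langle r,\lambda\rangle|\le C\varepsilon_1^{1.005}$.

They are proved in Appendices B and D. Theorem 1 follows with $\delta=\varepsilon_1^{2.182}$ and $\delta'=\varepsilon_1^{1.005}$.

## 6 Discussion

In our two readout settings, bounded data, unit time and two bounded derivatives of the activation imply no elementary bound, in terms of $P$, on the width at which DMFT becomes accurate. The proof also identifies a quantity that a positive theorem may need to control. By (9) below, the last pump example of $\mathcal D_K$ has $\|z_\mu(1)\|_3^3\ge c\varepsilon_K^{-0.32}$ with high probability at each $N\ge N_K^2$. Third moments of pre-gradients can thus be tower-large.

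The example is a worst case and makes no prediction about standard activations. It uses the fact that $\omega_k'$ is continuous but not Hölder continuous. We do not cover a fully connected network with a single *trained* readout, where early groups could alter the readout used by later groups. We also do not disprove convergence for a fixed finite dataset, or prove that tower-sized width always suffices.

# Appendix

## A Properties of the Initialization

Randomness is used only in this appendix. The matrix estimates hold for all vectors simultaneously, so they apply to vectors produced by training.

A neuron *belongs* to an interval if it starts there. Let $\Pi_k$ project onto the neurons of block $k$. Such a neuron is *regular* if it starts more than $2\varepsilon_k^{1.02}$ from every site. It is *live* if $k\ge2$, or if $k=1$ and $r_i>0$. Let $\bar a^k$ be $a^k(0)$ with entries of magnitude above $\varepsilon_k^{-0.001}$ set to zero.

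**Lemma 5.** At each width in Theorem 1, the following hold together with probability $1-o(1)$.

**(a)** $\|W(0)\|\le3$ and $\|a^k(0)\|_{40}\le Ck$ for all $k$. For $k\ge2$, $\|a^k(0)-\bar a^k\|\le\exp(-\varepsilon_k^{-0.001})$.

**(b)** For $k\le K$:

- The block, the core and each reservoir have mass in $[c\varepsilon_k,C\varepsilon_k]$.
- Irregular neurons have mass at most $\varepsilon_k^{1.01}$.
- The edges of the core and inhibitor cutoffs have mass at most $\varepsilon_k^{3.5}$.
- If $N\ge N_K^2$, the inhibitor interval has mass in $[c\varepsilon_k^3,C\varepsilon_k^3]$.

If $N=N_K$, inhibitor interval $K$ and its edges are empty. For $\mathcal D_\infty$, all blocks after the $K$th are empty.

**(c)** The set $\{|w_i(0)|\ge x_\mu^{-1/2}\}$ has mass at most $x_\mu^{10}$ for each $\mu$ in groups $k\ge2$. The set $\{|w_i(0)|\notin[3/X,X]\}$ has mass at most $\varepsilon_1^{80}$.

**(d)** We have $c\le\|v\|\le C$, $|\langle a^1(0),\psi(H)\rangle|\le\varepsilon_1^2$ and $\|\Pi_1r\|^2\le C\varepsilon_1$. On core 1 and each of its reservoirs, the empirical distribution function of $r$ is uniformly within $o(1)$ of that of $\mathcal N(0,\|v\|^2)$.

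**(e)** For $2\le k\le K$, write $\varepsilon=\varepsilon_k$, $\eta=\varepsilon_{k-1}$ and $M=\operatorname{diag}(\bar a^k)W(0)\Pi_k$. Then $\|M\|\le2$. The restriction of $W(0)\Pi_k$ to any row set of mass at most $\varepsilon^{0.03}$ has norm at most $\varepsilon^{0.014}$. There is a matrix $\Gamma_k$, from block $k$ to block $k-1$, with

$$\|\Pi_{k-1}W(0)^\top M-\Gamma_k\|\le\varepsilon^{0.4},\qquad\|\Gamma_k\|\le C\sqrt\eta .$$

Let $\mathcal C$ be block $k-1$, or the live neurons of one of its reservoirs. For all $u,u'$ supported on block $k$ and all real $b,b'$,

$$\left|\frac{\#\{i\in\mathcal C:(\Gamma_ku)_i>b,\ (\Gamma_ku')_i>b'\}}{\#\mathcal C}-\Pr(G>b,\ G'>b')\right|\le\varepsilon^{0.2}.\tag{3}$$

Here $(G,G')$ is centered Gaussian with the Gram matrix of $u,u'$ as covariance.

*Proof.* We use two standard facts; see [11]. An $n\times m$ standard Gaussian matrix has norm above $\sqrt n+\sqrt m+t$ with probability at most $2e^{-ct^2}$. For $n$ independent samples and a class of sets of VC dimension $d$, the expected largest error of empirical frequencies is at most $C\sqrt{d/n}$.

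Parts (a)–(c) follow from the first fact and the inequalities of Markov and Chebyshev. Every interval whose mass is bounded below has expected occupancy at least $c/\varepsilon_k$. The intervals claimed empty have total expected occupancy $O(\varepsilon_K)$.

For (d), condition on $w(0)$. The entries of $H$ are independent Gaussians, independent of $a^1(0)$. The vector $v$ does not involve the columns of any block. Given $v$, the $r_i$ in block 1 are therefore independent $\mathcal N(0,\|v\|^2)$ variables. Since $N\ge\varepsilon_2^{-2}$, Chebyshev's inequality and the VC bound give (d).

For (e), condition on $w(0)$ and the readouts, and regard $M$ as an $N\times m$ matrix with $m\asymp\varepsilon N$. For a Euclidean unit vector $u$, the quantity $u^\top M^\top Mu$ has the law of $N^{-1}\sum_j(\bar a_j^k)^2G_j^2$ with independent standard Gaussians $G_j$. Bernstein's inequality and a $1/4$-net of size $9^m$ give

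$$\|M^\top M-I\|\le C\varepsilon^{0.498}+\big|\|\bar a^k\|^2-1\big|\le\varepsilon^{0.45}.$$

The last step uses Chebyshev's inequality and $N\ge\varepsilon^{-2}$. The row bound follows from the Gaussian norm bound with $t=\varepsilon^{0.014}\sqrt N/2$, because there are at most $\exp(C\varepsilon^{0.03}N\log(1/\varepsilon))$ row sets.

For $k>2$, put $\widetilde M=M$. For $k=2$, obtain $\widetilde M$ by projecting the columns of $M$ orthogonally to $v$. The removed coefficients are independent Gaussians of variance at most $\varepsilon^{-0.002}/N$, so $\|M-\widetilde M\|\le\varepsilon^{0.45}$. Define

$$\Gamma_k=\Pi_{k-1}W(0)^\top\widetilde M(\widetilde M^\top\widetilde M)^{-1/2}.$$

Given the columns outside block $k-1$, its entries are independent $\mathcal N(0,1/N)$ variables, and are independent of which neurons in that block are live. This gives both norm bounds.

Intersections of two halfspaces in $\mathbb R^m$ have VC dimension $O(m)$. The expected supremum in (3) is thus at most $C\sqrt{\varepsilon/\eta}$, and Markov's inequality proves (3).

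The failure probabilities for index $k$ are $O(\varepsilon_k^c+k^{-2}N^{-1})$, so their sum is $o(1)$. ∎

From now on we work on this event, with all times in $[0,1]$.

## B Reduction of the Network Dynamics

### B.1 Barriers and A Priori Bounds

For $\mu$ in a group $k\ge2$, the placement of the supports gives

$$\phi(x_\mu w)=S_\mu(w)\ \text{ for }x_\mu^{1/2}\le|w|\le x_\mu^{-1/2},\qquad|\phi(x_\mu w)|\le Cx_\mu^3\ \text{ for }|w|\le x_\mu^{1/2}.$$

For $\mu\in\{0,*,\circ\}$, the identity holds when $3/X\le|w|\le X$.

Call $w$ a *barrier* if $\phi'(x_\mu w)=0$ for every training example. By uniqueness for scalar differential equations, no neuron crosses a barrier. The following points are barriers:

- the points $\pm3/X$, $\pm X$, $2$ and $3$, and the endpoints of the blocks;
- the endpoints of the edges of every core and inhibitor cutoff;
- for each track, the point $\varepsilon_k^2/5$ to its left, its right endpoint, and the far end of its right exit edge;
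- the points $\pm x_\mu^{-1/2}$ for $\mu$ in groups $k\ge2$.

For the last item, earlier examples send the point beyond the support of $\phi$. The identity above handles the other examples.

Write $u_\mu(t)=U_\mu(w(t))$. The barriers and Lemma 5(c) give

$$s_\mu=\alpha_\mu(u_\mu+\zeta_\mu),\qquad\|\zeta_\mu\|\le\begin{cases}C\varepsilon_k^{0.01}&\text{for a pump},\\ C\varepsilon_k^{50}&\text{for a signal example}.\end{cases}\tag{4}$$

In particular, $\mathcal L(0)\le C$. The energy identity and Cauchy–Schwarz give

$$\|w(t)-w(t')\|+\|W(t)-W(t')\|+\|a^k(t)-a^k(t')\|\le C|t-t'|^{1/2}.\tag{5}$$

Consequently $\|W\|\le C$, $|\Delta_\mu|\le C$, $\|a^k(t)-a^k(0)\|_\infty\le C$, and $\|g_\mu\|+\|z_\mu\|\le Ck$. For $k\ge2$ we also have

$$k^2\Delta_\mu=1+O(k^3\alpha_\mu),\qquad\|a^k(t)-a^k(0)\|\le C\varepsilon_k^{0.05}.$$

For $k\le K$, the columns of block $k$ barely move:

$$\|(W(t)-W(0))\Pi_k\|\le\sum_\mu\int_0^1|\Delta_\mu|\,\|g_\mu\|\,\|\Pi_ks_\mu\|\,dt\le\varepsilon_k^2.\tag{6}$$

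Indeed, only groups $k$ and $k+1$ contribute. For $\mu\ne0$ these examples have $\|\Pi_ks_\mu\|\le C\varepsilon_k^{2.5}$. For $\mu=0$, we have $\|\Pi_1s_0\|\le C\varepsilon_1$, and (2) gives $\|g_0\|\le C\varepsilon_1^{1.1}$.

We will also use Hölder's inequality in the form

$$\|a\odot y\|\le\|a\|_{40}\,\|y\|_\infty^{0.05}\,\|y\|^{0.95}.\tag{7}$$

### B.2 Coupling Between Adjacent Blocks

For a signal example in group $k$, define $\sigma_\mu=k^3\Delta_\mu z_\mu/(\alpha_\mu\sqrt{\varepsilon_k})$. Its contribution to the velocity of neuron $i$ in core $k-1$ is exactly $D_{k-1}\sigma_{\mu,i}\rho_\mu(w_i)$.

**Lemma 6.** Let $2\le k\le K$, $\varepsilon=\varepsilon_k$ and $\eta=\varepsilon_{k-1}$. The signal examples of group $k$ satisfy

$$\|\Pi_{k-1}\sigma_\mu-\varepsilon^{-1/2}\Gamma_ku_\mu\|\le C\eta^2\varepsilon^{-1/2}\|u_\mu\|+\varepsilon^{40},$$

and the pump satisfies

$$\|k\alpha_\mu^{-1}\Pi_kz_\mu-\Gamma_k^\top u_\mu\|\le C\eta^2.$$

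For $\mathcal D_\infty$, the signal examples of group $K+1$ satisfy $\|\sigma_\mu\|\le\varepsilon_{K+1}^{40}$.

*Proof.* We have $\phi'(h)=h/k+O(x_{\mu^+}^{1/2})$ for $|h|\le x_\mu^{3/2}/2$, and $|\phi'(h)|\le C|h|$ everywhere. Since $\|h_\mu\|\le C\alpha_\mu$, the rows outside this range have mass at most $Cx_\mu^2\le C\varepsilon^{0.04}$. The rows where $|a_j^k(t)-a_j^k(0)|>\varepsilon^{0.02}$ have mass at most $C\varepsilon^{0.06}$.

Together with Lemma 5(a), this gives

$$k\alpha_\mu^{-1}g_\mu=\operatorname{diag}(\bar a^k+m)\,W(t)(u_\mu+\zeta_\mu)+O(\varepsilon^{49}),$$

with the error measured in $\|\cdot\|$. Here $\|m\|_\infty\le Ck\varepsilon^{-0.001}$, and $|m_j|\le\varepsilon^{0.02}$ outside a set of mass at most $\varepsilon^{0.03}$.

By (4), the term containing $\zeta_\mu$ has norm at most $\varepsilon^{49}$ for signal examples and $\varepsilon^{0.008}$ for the pump. This proves the last assertion, since $u_\mu=0$ there.

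For $k\le K$, the row bound in Lemma 5(e) gives $\|\operatorname{diag}(m)W(0)\Pi_k\|\le\varepsilon^{0.01}$. Apply (6) to both blocks and use $\|M\|\le2$. We obtain

$$\|\Pi_{k-1}W(t)^\top\operatorname{diag}(\bar a^k+m)W(t)\Pi_k-\Gamma_k\|\le C\eta^2.$$

This inequality gives the signal estimate, since $k^2\Delta_\mu=1+O(k^3\alpha_\mu)$. Its transpose gives the pump estimate. ∎

### B.3 The First Group and the Proof of Proposition 3

Let $\varepsilon=\varepsilon_1$. By (2), $|\phi'|\le C\varepsilon^{1.1}$ and $|\phi(h)|\le C\varepsilon^{1.1}|h|$. Hence $\Delta_0-1$, $W(t)-W(0)$ and $a^1(t)-a^1(0)$ have size $O(\varepsilon^{1.1})$. Only example 0 moves neurons in $[2,3]$, so $\|\psi(w(t))-\psi(w(0))\|\le C\varepsilon^{1.1}$ as well.

The second term of $S_0$ contributes $O(\varepsilon)$ to $s_0$. Neurons with $|w|\notin[3/X,X]$ contribute $O(\varepsilon^{40})$. Thus $\|h_0-H\|\le C\varepsilon$, and (2) and (7) give

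$$\|\varepsilon^{-1.1}\Delta_0z_0(t)-r\|\le C\varepsilon^{0.95}.\tag{8}$$

At time $1$ we similarly have $h_*=H+\zeta$, where $\zeta=\varepsilon^{0.08}W(0)\lambda+O(\varepsilon^{1.1})$. In particular, $\|\zeta\|\le C\varepsilon^{0.58}$.

Coordinatewise, $|\psi(H+\zeta)-\psi(H)-\psi'(H)\zeta|\le C|\zeta|^{1.9}$. The pairing of this remainder with $a^1(0)$ is at most $C\|a^1(0)\|_{20}\|\zeta\|^{1.9}=O(\varepsilon^{1.1})$. Lemma 5(d) now gives

$$\varepsilon^{-1.1}f_*=\langle v,\zeta\rangle+O(\varepsilon^{1.1})=\varepsilon^{0.08}\langle r,\lambda\rangle+O(\varepsilon^{1.1}).$$

Finally, $\|s_\circ-\lambda\|\le C\varepsilon^{40}$. This proves Proposition 3. ∎

## C Single Neuron Dynamics

Fix $k\le K$, and write $\varepsilon=\varepsilon_k$, $\varepsilon'=\varepsilon_{k+1}$ and $D=D_k$. Between the left barrier of a track and its right endpoint,

$$\dot w_i=\big(\pi_i(t)+\iota_i(t,w_i)\big)\omega_k(w_i)+D\sum_Z\sigma_{Z,i}(t)\chi_Z(w_i).$$

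The terms are as follows.

- For $k\ge2$, $\pi=\Delta_\mu\alpha_\mu z_\mu$, where $\mu$ is the pump of group $k$. For $k=1$, $\pi=\varepsilon^{-1.5}\Delta_0z_0$.
- The signals come from group $k+1$, and vanish if that group is absent. At left endpoints and at the forward gap, $\sigma_Z=\sigma_{\rm beacon}$. At the relay gap, $\sigma_Z=\sigma_{\rm alarm}$. At the trigger gaps, $\sigma_Z=\sigma_{\rm beacon}\pm\widetilde\sigma$, where $\widetilde\sigma=\varepsilon^{-1/2}\sigma_{\rm inhibitor}/\varepsilon'$.
- The term $\iota\omega_k$ is the force from the left edge of the exit. It comes from at most one training example $\mu$, which has $\alpha_\mu\le\varepsilon^{100}$. That edge lies near the middle of the last segment, so (1) gives $|\iota_i|\le\bar\iota_i:=\varepsilon^{90}|z_{\mu,i}|$. If there is no such example, put $\bar\iota_i=0$.

For $k<K$, put $\xi=\Gamma_{k+1}\mathbf 1_{\text{core }k+1}/\sqrt{\varepsilon'}$. Its Gaussian counterpart in (3) has variance between $c$ and $C$.

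Below, root mean squares are taken over block $k$. By Lemmas 5 and 6, $\sigma_{\rm beacon}-\xi$ has root mean square at most $C\varepsilon^{1.5}$. Both $\sigma_{\rm beacon}$ and $\sigma_{\rm alarm}$ have root mean square at most $C$. Call neuron $i$ *tame* if

$$\int_0^1|\sigma_{{\rm beacon},i}-\xi_i|\,dt\le\varepsilon^{0.75}.$$

By Markov's inequality, all but a fraction $C\varepsilon^{0.75}$ of the block is tame.

Set $\tau=\tau_k=\varepsilon^{0.35}$ and $\tau'=\varepsilon^{0.37}$. A *window* is a time interval of length $4\tau$. A reservoir neuron is *powered* in a window if some constant $\pi_i^0\ge\varepsilon^{-0.39}$ satisfies

$$\int_{\rm window}E_i\,dt\le\varepsilon^{0.02},\qquad E_i=|\pi_i-\pi_i^0|+\bar\iota_i .$$

Given a track, divide the final part of the window into consecutive steps, one for each site from left to right. Each step consists of a *drift phase* of length $\tau$, followed by a *run phase* of length $\tau'$.

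**Lemma 7.** Let $k<K$, and let $i$ be a tame, powered reservoir neuron with $\xi_i>0$. Assume the following for the sites $Z$ of its track.

- The average of $\sigma_{Z,i}$ over the drift phase of $Z$ is at least $q/2$.
- The average of $\sum_Z|\sigma_{Z,i}|$ over each phase is at most $\varepsilon^{-0.005}$.

Then the neuron is in the exit at the end of the window.

*Proof.* Put $\nu=D\varepsilon^{0.36}$. To the left of the track, the velocity is at least $-D|\sigma_{{\rm beacon},i}-\xi_i|$. Thus the neuron is never more than $\nu$ to the left of the track, whatever happened before the window.

Consider a site with left endpoint $l$, and assume $w_i\ge l-\nu$ when its step begins. Let $[l_1,l_2]$ be the segment following the site. We show that $w_i\ge l_2-\nu$ when the step ends. We regard the time-dependent coefficients as given and use scalar comparison.

*Drift phase.* Replace $\pi_i+\iota_i$ by $-E_i$, and start at $l-\nu$. The resulting solution $y$ lies below $w_i$. Since $\omega_k(y)\le|y-l|$, Grönwall's inequality gives $|y-l|\le3D\tau\varepsilon^{-0.005}$. Thus $\chi_Z(y)=1$ throughout the phase. At its end,

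$$y\ge l-\nu+qD\tau/2-3D\tau\varepsilon^{0.015}\ge l_1+\nu .$$

*Run phase.* By comparison, we may start at $l_1+\nu$. Let $F'=1/\omega_k$ on $J=[l_1+\nu/2,\,l_2-\nu/2]$. While the solution is in $J$,

$$\frac d{dt}F(w_i)\ge\pi_i^0-E_i-C\frac{D\log(1/\nu)}{\nu}\sum_Z|\sigma_{Z,i}|.$$

Over the phase, the negative terms integrate to at most $\varepsilon^{0.02}+C\varepsilon^{0.005}\log(1/\nu)$. By (1), moving between distances $\nu/2$ and $\nu$ from either end changes $F$ by at least $c\log(1/\nu)$. The solution therefore cannot traverse either of these intervals from right to left.

The total variation of $F$ on $J$ is at most $C\log^2(1/\nu)\le C\varepsilon^{-0.01}$, whereas $\pi_i^0\tau'\ge\varepsilon^{-0.02}$. So the solution reaches $l_2-\nu/2$, and afterwards stays above $l_2-\nu$.

Repeat this for each site. The right endpoint of the track is a barrier, so the final position is in the exit. ∎

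We also record when a neuron cannot reach an exit.

**Lemma 8.**

1. A regular neuron can reach the support of an exit cutoff only if it belongs to that track's reservoir and $\int_0^1(\sigma_{Z,i})_+\,dt\ge\varepsilon^{1/2}$ for every gap $Z$ of the track.
2. The neurons of block 1 that are not live and ever reach such a support have mass $o(\varepsilon_1)$.

*Proof.* The barriers force a regular neuron reaching an exit to start in the reservoir and cross every gap. A gap has length $D\varepsilon^{1/2}$, and the velocity there is $D\sigma_{Z,i}$. This proves (1).

For (2), estimate (8) shows that $\pi-\varepsilon^{-0.4}r$ has root mean square at most $C\varepsilon^{0.05}$. Outside a fraction $o(1)$ of the block, $r_i\le0$ therefore implies $\int_0^1(\pi_i)_+\le\varepsilon^{0.02}$. In the reservoir and away from the supports of the $\chi_Z$, such a neuron moves right by at most $\varepsilon^{1.02}$ in total. If it is regular, it never reaches the gap. ∎

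## D Proof of Proposition 4

### D.1 Large Gradients Spread to Rarer Blocks

Let $t_1=0$ and $t_{k+1}=t_k+4\tau_k$. We have $8\sum_k\tau_k<1$.

**Lemma 9.** For $k\le K$ and every window in $[t_k,1]$, the live reservoir neurons that are not powered make up at most a fraction $2q$ of core $k$.

*Proof.* For $k=1$, take $\pi_i^0=\varepsilon_1^{-0.4}r_i$. By Lemma 5(d), the fraction with $0<r_i<\varepsilon_1^{0.01}$ is $o(1)$. By (8) and Markov's inequality, so is the fraction violating the bound on $\int E_i$.

Assume the claim for some $k<K$, and fix $t\ge t_{k+1}$. Let $u=u_\mu(t)$ for the pump $\mu$ of group $k+1$. Let $u^0$ be the indicator of the live neurons in forward reservoir $k$ with $\xi_i>0$.

We claim that $u=u^0$ outside a set of mass $Cq\varepsilon$. Lemma 7, applied to the window ending at $t$, gives $u_i=1$ for the powered neurons of this reservoir with $\xi_i>q$, apart from mass $o(\varepsilon)$. By (3), neurons with $0<\xi_i\le q$ have mass at most $Cq\varepsilon$. Where $u_i^0=0$, tameness and Lemma 8 give $u_i=0$, apart from mass $o(\varepsilon)$. This proves the claim.

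Let $T$ be any set consisting of at least a fraction $q$ of the neurons in core $k+1$. Put $Y=\Gamma_{k+1}\mathbf 1_T/\|\mathbf 1_T\|$. The Gaussian counterpart $(G,G')$ of $(\xi,Y)$ has correlation at least $\sqrt q$, and $G'$ has variance $1$. Hence

$$\mathbb E[\mathbf 1_{G>0}\,G']\ge\sqrt{q/2\pi}.$$

Let $\bar Y$ be $Y$ clipped to $[-q^{-1/4},q^{-1/4}]$. Integrating (3) over its second threshold gives

$$\langle u^0,\bar Y\rangle\ge c\varepsilon\sqrt q-Cq\varepsilon .$$

Replacing $u^0$ by $u$ costs at most $Cq^{3/4}\varepsilon$. Replacing $\bar Y$ by $Y$ costs at most $Cq\varepsilon$ by Cauchy–Schwarz. Indeed, $\|Y\|\le C\sqrt\varepsilon$, and (3) bounds the mass of $\{|Y|>q^{-1/4}\}$ by $Cq^2\varepsilon$.

None of these constants depends on $q$ or $k$. We fix $q$ small enough that $\langle u,Y\rangle\ge c\varepsilon\sqrt q$.

The pump has $\alpha_\mu^2=(\varepsilon')^{0.1}$. By Lemma 6, the average of its $\pi_i(t)$ over $T$ is at least

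$$\frac{c\,(k+1)^{-3}(\varepsilon')^{0.1}\,(c\varepsilon\sqrt q-C\varepsilon^2)}{\|\mathbf 1_T\|}>(\varepsilon')^{-0.39}.$$

Since $T$ was arbitrary,

$$\pi_i(t)\ge(\varepsilon')^{-0.39}\quad\text{on all but a fraction }q\text{ of core }k+1.\tag{9}$$

Now take a window for block $k+1$ beginning at $t$, and put $\pi_i^0=\pi_i(t)$. By (5) and (7), throughout this window,

$$\|\pi-\pi(t)\|\le Ck^2(\varepsilon')^{0.05}\tau_{k+1}^{0.475}.$$

The average of $\int E_i$ over the reservoirs is therefore at most

$$Ck^2(\varepsilon')^{0.05+1.475\cdot0.35-0.5}+(\varepsilon')^{80}\le(\varepsilon')^{0.06}.$$

Markov's inequality excludes only a further fraction $o(1)$. This completes the induction. ∎

### D.2 At Width $N_K$, the Alarm Reaches Block 1

Call block $k$ *alarmed* at time $t$ if at least one fifth of the live neurons of its relay reservoir, or of its trigger reservoir, are in the corresponding exit.

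At width $N_K$, the inhibitor of group $K$ has $u_\mu=0$. By Lemma 6, $\widetilde\sigma$ has root mean square at most $\varepsilon_K^{38}$ on block $K-1$. In any window in $[t_{K-1},1]$, apply (3), Lemma 9 and Markov's inequality. They show that a fraction at least $1/2-Cq$ of the live trigger reservoir satisfies the hypotheses of Lemma 7. Thus block $K-1$ is alarmed throughout $[t_K,1]$.

Suppose block $k+1$ is alarmed throughout $[t',1]$, where $t'\ge t_K$. Take a window for block $k$ inside this interval. Let $\bar u$ be the average of $\Lambda_{k+1}(w)$ over the drift phase of the relay gap.

This vector is nonnegative, is supported on core $k+1$, and satisfies $\langle\bar u,\mathbf 1\rangle\ge c\varepsilon'$. Hence $\|\bar u\|^2\ge c\varepsilon'$. The Gaussian counterparts of $\xi$ and $\Gamma_{k+1}\bar u/\sqrt{\varepsilon'}$ therefore have nonnegative covariance and variances at least $c$. By (3), both quantities exceed $q$ on a fraction at least $1/4-Cq$ of the live relay reservoir.

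By Lemma 6, the average of $\sigma_{\rm alarm}$ over that phase differs from $\Gamma_{k+1}\bar u/\sqrt{\varepsilon'}$ by $O(\varepsilon^{1.5})$ in root mean square. Discard the unpowered neurons and a further fraction $o(1)$. The remaining fraction is at least $1/4-Cq\ge1/5$, for small $q$, and these neurons satisfy Lemma 7. So block $k$ is alarmed throughout $[t'+4\tau_k,1]$.

Since $8\sum_k\tau_k<1$, block 1 is alarmed at time $1$. This gives $\|\lambda\|^2\ge c\varepsilon_1$.

By Lemma 5(d), for small $c$, at most one tenth of the live neurons in a reservoir have $r_i\le c$. Live neurons therefore contribute at least $c\varepsilon_1$ to $\langle r,\lambda\rangle$. The others contribute $o(\varepsilon_1)$, by Lemma 8(2) and Cauchy–Schwarz. This proves the first assertion of Proposition 4.

### D.3 At the Larger Widths, There Is No Alarm

Now take a width in Theorem 1(2). We prove by downward induction that, for $k\le K$,

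$$\operatorname{mass}\{i:\Lambda_k(w_i(t))\ne0\text{ for some }t\le1\}\le2\varepsilon_k^{1.01}.\tag{10}$$

Irregular neurons have mass at most $\varepsilon_k^{1.01}$. It remains to count the regular neurons allowed by Lemma 8(1).

For $k=K$, the signals either vanish or have norm at most $\varepsilon_{K+1}^{38}$. Markov's inequality gives (10).

Let $k<K$, and assume (10) for $k+1$. By Lemma 6, $\sigma_{\rm alarm}$ has root mean square at most $C(\varepsilon')^{0.005}$. At most a fraction $\varepsilon$ of the block can therefore cross the relay gap.

For the trigger, put

$$\xi'=(\varepsilon')^{-3/2}\,\Gamma_{k+1}\mathbf 1_{\text{inhibitor interval }k+1}.$$

Its Gaussian counterpart has variance between $c$ and $C$. By Lemmas 5(b) and 6, $\widetilde\sigma-\varepsilon^{-1/2}\xi'$ has root mean square at most $C\varepsilon$. By (3) and Markov's inequality, all but a fraction $C\varepsilon^{1/4}$ of the block is tame and satisfies

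$$|\xi_i'|\ge\varepsilon^{1/4},\qquad|\xi_i|\le\varepsilon^{-1/4},\qquad\int_0^1|\widetilde\sigma_i-\varepsilon^{-1/2}\xi_i'|\,dt\le\varepsilon^{0.75}.$$

For such a neuron, one of the two numbers $\xi_i\pm\varepsilon^{-1/2}\xi_i'$ is nonpositive. At the corresponding gap,

$$\int_0^1(\sigma_{Z,i})_+\,dt\le2\varepsilon^{0.75}<\varepsilon^{1/2},$$

so the neuron cannot pass. The mass in (10) is thus at most $\varepsilon^{1.01}+C\varepsilon^{1.25}\le2\varepsilon^{1.01}$, which completes the induction.

At $k=1$ we obtain $\|\lambda\|^2\le2\varepsilon_1^{1.01}$. Then

$$|\langle r,\lambda\rangle|\le\|\Pi_1r\|\,\|\lambda\|\le C\varepsilon_1^{1.005}.$$

This proves Proposition 4 and completes the proof of Theorem 1. ∎
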